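# The Price of Weak Separation in Projection-Free Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The CALSGD method of Lan, Pokutta, Zhou and Zink solves smooth stochastic convex problems with an optimal number of stochastic gradients and $O(\alpha^2/\epsilon)$ calls to a weak separation oracle of accuracy $\alpha$. We show that in dimension $n$ the right number of calls is $\Theta(\alpha\, n\log\frac1\epsilon)$ as soon as $1/\epsilon\ge n^{1+\Omega(1)}$. A resisting oracle forces this many calls from every deterministic method, where an exact linear optimization counts as $\alpha$ calls. A new method attains the bound with the sample complexity of CALSGD. The same holds for non-smooth stochastic problems, where CALSGD needs $O(\alpha^2/\epsilon^4)$ calls.

## 1. Introduction

Lazy conditional gradient methods replace linear optimization (LO) by the search for a vertex that is merely good enough. They apply to the problem
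$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$
where $f$ is convex and $X\subset\mathbb R^n$ is a compact convex set of diameter at most $D$. The set is accessed through the weak separation oracle $\mathrm{LOsep}_X$ of Braun et al. (2016). Given $c\in\mathbb R^n$, $x\in X$ and $\Phi>0$, an oracle of accuracy $\alpha\ge1$ does one of the following:

1) It returns an extreme point $y$ of $X$ with $\langle c,x-y\rangle>\Phi/\alpha$ (a *positive* call).

2) It certifies that $\langle c,x-z\rangle\le\Phi$ for all $z\in X$ (a *negative* call).

Lan et al. (2017) combined this oracle with the gradient sliding of Lan and Zhou (2014). Let $f$ be $L$-smooth and put $Q:=LD^2/\epsilon$. Their method, CALSGD, reaches expected error $\epsilon$ with
$$O\big(\sqrt Q+\sigma^2D^2/\epsilon^2\big)\tag{1.2}$$
calls to a stochastic first-order (SFO) oracle of variance $\sigma^2$, which is the best dimension-free bound. It makes $O(\alpha^2Q)$ weak separation calls. The optimality of this second count rests on the $\Omega(\min\{n,Q\})$ bounds of Jaggi (2013) and Lan (2013) for the LO oracle; see Pokutta (2026) for randomized methods. These bounds do not involve $\alpha$, and they stop growing when $Q$ exceeds $n$.

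Cutting planes give upper bounds that depend on the dimension. A dual cutting-plane method computes a projection with $\tilde O(n)$ LO calls (cf. Lee et al., 2015), so an accelerated method built on it makes $\tilde O(n\sqrt Q)$ calls. The recent preprint arXiv:2612.41315 minimizes Lipschitz functions from feasible queries with $O(n^2\log n\log(n/\epsilon))$ LO calls and $O(n\log(n/\epsilon))$ exact subgradients. We ask how few weak separation calls are possible, and whether that number is compatible with (1.2).

**Contributions**

In Lan et al. (2017) a negative call also returns a minimizer of $\langle c,\cdot\rangle$, so a large $\Phi$ turns the oracle into an LO oracle. We therefore let the method decide whether it wants this vertex, and say that a negative call which delivers it is *exact*. A run with $T_+$ positive calls and $T_e$ exact calls has *cost*
$$W:=T_+/\alpha+T_e .$$

Our main lower bound is that every deterministic method has worst-case cost
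$$W=\Omega\big(n\log(1+Q/n)\big),\tag{1.3}$$
even if the objective is known and all other negative calls are free. Randomized methods have $\mathbb E[W]=\Omega(\min\{n,Q\})$. Both bounds hold for every $\alpha$, including $\alpha$ much larger than $n$.

We then give a method that has the sample complexity (1.2), queries only feasible points, and needs no exact call. The table lists numbers of weak separation calls. In it, $G$ bounds the subgradients, the smooth row assumes $G\le LD\,Q^{O(1)}$, and the lower bounds count an exact call as $\alpha$ calls.

| Problem | CALSGD | Upper bound here | Lower bound here |
|---|---|---|---|
| smooth stochastic | $\alpha^2Q$ | $\alpha\min\{Q,\ n\log Q\}$ | $\alpha n\log(1+Q/n)$ |
| non-smooth stochastic | $\alpha^2(G^2+\sigma^2)^2D^4/\epsilon^4$ | $\alpha n\log\frac{GD}{\epsilon}$ | $\alpha n\log\big(1+\frac{G^2D^2}{n\epsilon^2}\big)$ |

In the smooth case the bounds agree up to a constant if $n\le Q^{1-\Omega(1)}$ or $n\ge Q$, and up to a logarithm in between. We do not know whether the logarithm in (1.3) is necessary for randomized methods. All results concern oracle complexity. Our method evaluates log-concave integrals and solves a differential equation between calls, and we make no claim about its running time.

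### 1.1 Notation and terminology

Norms are Euclidean. We write $\Delta_d$ for the standard simplex in $\mathbb R^d$ and $o$ for its barycenter. The point $x^*$ is a solution of (1.1). The subgradients satisfy $\|f'(x)\|\le G$ on $X$. At $z\in X$ the SFO oracle returns a vector that, conditionally on the past, has mean $f'(z)$ and variance at most $\sigma^2$.

We call $f$ *$L$-smooth* if
$$f(x)\ge f(y)+\langle f'(y),x-y\rangle+\tfrac1{2L}\|f'(x)-f'(y)\|^2\qquad\forall x,y\in X.\tag{1.4}$$
This holds whenever $f$ is the restriction of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. It is somewhat stronger than Lipschitz continuity of $f'$ on $X$ alone, which is what Lan et al. (2017) assume.

If both answers are correct, the weak separation oracle may give either, as in Braun et al. (2016). Its choice may depend on earlier calls, as it does when a cache is used. An implementation that is positive whenever possible has accuracy $1$ after rescaling $\Phi$.

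A *method* receives $x_0\in X$ and the constants above. On every instance, with every valid oracle and every outcome of its randomness, the points that it passes to the oracles and its output $\bar x$ must lie in $X$. It is *deterministic* if it uses no randomness other than the SFO answers. The output is a *stochastic $\epsilon$-solution* if $\mathbb E[f(\bar x)]-f^*\le\epsilon$.

## 2. Lower complexity bounds

In this section the objective is $\frac L2\|x-x^*\|^2$ or $G\|x-x^*\|$ with $x^*\in X$, and the SFO oracle is exact. We call a method *$\delta$-accurate* if $\mathbb E\|\bar x-x^*\|\le\delta D$ on all instances with the chosen objective. A point is *revealed* if it is $x_0$ or has been returned by the oracle.

### 2.1 Two elementary lemmas

The first lemma is an indistinguishability argument. Aggarwal (2026) proves a version for the LO oracle.

**Lemma 1** *Every point that a method passes to an oracle or outputs lies in the convex hull $X'$ of the points revealed so far.*

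**Proof** By induction, all earlier queries lie in $X'$. Every answer so far remains valid for $X'\subseteq X$, because a returned extreme point or minimizer of $X$ is also one of $X'$. The run so far is therefore a run on an instance with feasible set $X'$, and the next point must be feasible for that instance. ∎

**Lemma 2** *For $y'\in\Delta_d$ and $c,w\in\mathbb R^d$ there is $y\in\Delta_d$ with at most two nonzero entries such that $\langle c,y\rangle\le\langle c,y'\rangle$ and $\langle w,y\rangle\ge\langle w,y'\rangle$.*

**Proof** Take a vertex of $\{y\in\Delta_d:\langle c,y\rangle\le\langle c,y'\rangle\}$ that maximizes $\langle w,\cdot\rangle$. Every vertex of this polytope lies on an edge of $\Delta_d$. ∎

### 2.2 A single simplex

Our oracles maintain a linear function that separates the revealed points from $x^*$. A positive answer moves a $1/\alpha$ fraction of the way to the true minimizer, which violates the separation by $O(1/\alpha)$. Lemma 2 then concentrates the answer on few coordinates, which makes the violation cheap to repair.

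**Theorem 3** *Let $n\ge2$ and $\alpha\ge1$. There is an instance with an oracle of accuracy $\alpha$ on which every $\delta$-accurate method, randomized or not, has*
$$\mathbb E[W]\ge\tfrac1{16}\min\{n,\delta^{-2}\}-\tfrac12 .$$

**Proof** By scaling, let $D=1$. Take
$$X=\{y\in\Delta_n:\|y\|^2\le\tfrac12\},\qquad x_0=(\tfrac12,\tfrac12,0,\dots,0),\qquad x^*=o .$$
The diameter of $X$ is at most $1$, and its extreme points are exactly its points with $\|y\|^2=\frac12$. The oracle keeps a vector $w\ge0$ with $\langle w,y\rangle\ge1$ for all revealed $y$, starting from $w=2x_0$.

On a call $(c,x,\Phi)$, let $v$ be an extreme point of $X$ minimizing $\langle c,\cdot\rangle$. If $\langle c,x-v\rangle\le\Phi$, the answer is negative, and $y=v$ is returned on request.

Otherwise put $y'=x+(v-x)/\alpha\in X$. By Lemma 1, $\langle w,x\rangle\ge1$. Hence
$$\langle c,x-y'\rangle>\Phi/\alpha,\qquad\langle w,y'\rangle\ge1-1/\alpha .$$
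Both inequalities persist along the segment from $y'$ to the point given by Lemma 2, whose squared norm is at least $\frac12$. The oracle returns a point $y$ of this segment with $\|y\|^2=\frac12$.

Whenever a returned point has $t:=1-\langle w,y\rangle>0$, the oracle makes the perceptron-type update $w\leftarrow w+2ty$. This restores $\langle w,y\rangle=1$. It preserves the earlier inequalities, since all vectors are nonnegative. It increases $\|w\|^2$ by $4t(1-t)+2t^2\le4t$, where $t\le1/\alpha$ for a positive call and $t\le1$ for an exact call.

Thus $\|w\|^2\le2+4W$ at the end, and Lemma 1 gives $\|\bar x\|\ge(2+4W)^{-1/2}$. By Jensen's inequality,
$$(2+4\,\mathbb E[W])^{-1/2}\le\mathbb E\|\bar x\|\le\delta+n^{-1/2}\le2\min\{n,\delta^{-2}\}^{-1/2},$$
which is the claim. ∎

### 2.3 Nested simplices

The oracle above is exhausted after about $\alpha n$ positive calls. To continue, we replace the unrevealed part of the set by a smaller and flatter copy, aligned with the current separating hyperplane. Each replacement loses only a constant factor in scale.

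The answers will now be mixtures of old and new points. We make them extreme by appending two coordinates from the following set.

**Lemma 4** *There are a compact convex subset $\Sigma\ni0$ of the unit disc and a set $\mathcal A\not\ni0$ of extreme points of $\Sigma$ with the following properties.*

a) *Every linear function attains its minimum over $\Sigma$ at an extreme point outside $\mathcal A$.*

b) *For every linear function and every $\eta>0$, infinitely many points of $\mathcal A$ have value within $\eta$ of this minimum.*

**Proof** Let $u_k=(\cos k,\sin k)$ for $k\ge1$. These vectors are pairwise non-parallel and dense in the unit circle. Let $\Sigma=\{\sum_k2^{-k}t_ku_k:|t_k|\le1\}$, which has $0$ in its interior.

Such a sum minimizes $\langle c,\cdot\rangle$ if and only if $t_k=-\operatorname{sign}\langle c,u_k\rangle$ whenever $\langle c,u_k\rangle\ne0$. So the minimizing face of a unit vector $c$ is a segment if $c$ is orthogonal to some $u_k$, and a point otherwise. Distinct unit vectors have disjoint faces, since they have inner products of opposite signs with some $u_k$.

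Let $\mathcal A$ consist of one endpoint of each of these segments. Disjointness gives a). It also gives b), because the normals of the segments are dense in the circle. ∎

**Theorem 5** *Let $n\ge35$ and $\alpha\ge1$. For every deterministic $\delta$-accurate method there are a polytope $X\subset\mathbb R^n$ of diameter at most $D$ and an oracle of accuracy $\alpha$ for which*
$$W\ge\frac{n-3}{32}\,\log_{289}\frac1{119\,\delta\sqrt n}.\tag{2.1}$$

**Proof** By scaling, let $D=7$. Put $d=n-3$ and write $\mathbb R^n=\mathbb R^{1+d}\times\mathbb R^2$. We call the component $(h,p)\in\mathbb R\times\mathbb R^d$ of a point its *base*, and set $\ell_b(h,p)=h+\langle b,p\rangle$. Let $x^*=0$ and $x_0=((5,0),0)$.

*The phases.* The oracle works in phases $j=0,1,\dots$. Phase $j$ has a scale $\rho_j=17^{-j}$ and a slope $b_j\in\mathbb R^d$, with $b_0=0$. It uses the prism
$$F_j=\{(h,p):\ p\in\rho_j(\Delta_d-o),\ |\ell_{b_j}(h,p)|\le\rho_j^2\}\ni0 .$$
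For $|\theta|\le1$ and $y\in\Delta_d$, let $\varphi_j(\theta,y)$ be the point of $F_j$ with $p=\rho_j(y-o)$ and $\ell_{b_j}=\rho_j^2\theta$. The map $\varphi_j$ is affine, and for every $w\in\mathbb R^d$,
$$\ell_{b_j+\rho_jw}(\varphi_j(\theta,y))=\rho_j^2\big(\theta+\langle w,y\rangle-\langle w,o\rangle\big).\tag{2.2}$$

Let $V_j$ be the convex hull of the bases revealed before phase $j$, and let $Y_j=\operatorname{conv}(V_j\cup F_j)$. We maintain
$$\ell_b\ge5\rho_j^2\ \text{ on }V_j\qquad\text{for all }b\in b_j+\rho_j[0,17]^d ,\tag{2.3}$$
which holds for $j=0$.

During the phase the oracle keeps a nondecreasing vector $w\in[0,16]^d$, initially $0$. Every point of $Y_j$ has a representation $(1-\lambda)q+\lambda\varphi_j(\theta,y)$ with $q\in V_j$ and $\lambda\in[0,1]$. Define the *score* of the representation as
$$8(1-\lambda)+\lambda\langle w,y\rangle\ \ge0 .$$
A convex combination of representations yields a representation whose score is the same combination of the scores. Call a point *good* if it has a representation of score at least $4$. The good points form a convex set that contains $V_j$ and grows with $w$. The oracle keeps all revealed bases good.

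*The answers.* Consider a call $(c,x,\Phi)$. By Lemma 1, the base of $x$ is good. Let $\tilde v=(v,s)$ be an extreme point of $Y_j\times\Sigma$ minimizing $\langle c,\cdot\rangle$, chosen with $s\notin\mathcal A$ by Lemma 4 a).

If $\langle c,x-\tilde v\rangle\le\Phi$, the answer is negative, and $\tilde v$ is returned on request. In that event either $v\in V_j$, or $v=\varphi_j(\pm1,e_i)$ for a vertex $e_i$ of $\Delta_d$. In the latter case we set $w_i\leftarrow\max\{w_i,4\}$. Then $v$ is good, and $\sum_iw_i$ has grown by at most $4$.

Otherwise $x'=x+(\tilde v-x)/\alpha$ satisfies $\langle c,x-x'\rangle>\Phi/\alpha$. Its base has a representation $(\lambda,q,\theta,y')$ of score at least $4-4/\alpha$. We modify $x'$ twice and return the result.

- By Lemma 2, replace $y'$ by a vector $y$ with at most two nonzero entries, without increasing $\langle c,x'\rangle$ or decreasing the score.
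- By Lemma 4 b), replace the last two coordinates by a point of $\mathcal A$ that has not been used before, so that the strict inequality $\langle c,x-x'\rangle>\Phi/\alpha$ still holds.

If the score of the answer is below $4$, then $\lambda>\frac12$, so $\lambda y_i>\frac14$ for some $i$. Raise $w_i$ until the score equals $4$. The increase is at most $16/\alpha$. Afterwards $\lambda y_iw_i\le4$, and hence $w_i\le16$.

*Changing phase.* The phase ends as soon as $\sum_iw_i>d-16$. Thus $\langle w,o\rangle\le1$ at all times, and every completed phase has cost at least $(d-16)/16\ge d/32$.

Let $b=b_j+\rho_j(w+w')$ with $w'\in[0,1]^d$. By (2.2) and (2.3), every good point satisfies
$$\ell_b\ge\rho_j^2\big[5(1-\lambda)+\lambda(\langle w,y\rangle-3)\big]=\rho_j^2\,[\text{score}-3]\ge\rho_j^2 .\tag{2.4}$$
At the end of the phase we set $b_{j+1}=b_j+\rho_jw$. Then (2.4) gives (2.3) for $j+1$.

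On $F_{j+1}$ we have $p\in\rho_{j+1}(\Delta_d-o)\subseteq\rho_j(\Delta_d-o)$ and
$$|\ell_{b_j}|\le\rho_{j+1}^2+16\rho_j\rho_{j+1}\le\rho_j^2 .$$
Hence $F_{j+1}\subseteq F_j$. Since $V_{j+1}\subseteq Y_j$, also $Y_{j+1}\subseteq Y_j$.

*Validity.* At any moment, let $X$ be the convex hull of $0$ and the revealed points. It lies in $Y_j\times\Sigma$ for every phase $j$ so far. In particular, its diameter is at most $\sqrt{36+2+4}<7$. For the same reason, all negative answers are correct, and each exact answer is a minimizer and an extreme point of $X$.

The last component of a positive answer is an extreme point of $\Sigma$ that no other generator of $X$ shares. So positive answers are extreme points of $X$ as well. The answers are therefore valid at every moment, which also justifies the use of Lemma 1 at the next call.

*Conclusion.* Only finitely many points are revealed while the cost is below the right side of (2.1). If it reaches that value, we fix $X$, continue with any valid oracle, and are done.

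Otherwise the whole run is a run on a fixed polytope $X$, so the method stops, say in phase $j$. The base of $\bar x$ is good. Apply (2.4) with $w'=0$. The entries of this $b$ lie in $[0,17]$, so $\|(1,b)\|\le17\sqrt n$ and
$$7\delta\ge\|\bar x\|\ge\frac{289^{-j}}{17\sqrt n}.$$
Since $W\ge jd/32$, this proves (2.1). ∎

**Corollary 6** *Let $n\ge35$ and $Q\ge70$. A method that finds stochastic $\epsilon$-solutions of $L$-smooth problems has worst-case expected cost $\Omega(\min\{n,Q\})$. If it is deterministic, its worst-case cost is $\Omega(n\log(1+Q/n))$. Both bounds hold already for $L$-strongly convex objectives with $G=LD$.*

**Proof** For $f=\frac L2\|\cdot-x^*\|^2$, the method is $\delta$-accurate with $\delta^2=2/Q$. Theorem 3 gives the first bound, and also the second if $n\delta^2\ge119^{-4}$. Otherwise $1/(119\,\delta\sqrt n)\ge(n\delta^2)^{-1/4}$, and Theorem 5 applies. ∎

## 3. A matching method

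We now show that these bounds can be attained without giving up (1.2). CALSGD solves a new projection subproblem in every iteration. Our method keeps one cache for the whole run and charges its oracle calls to a single potential.

### 3.1 The algorithm

The cache is a polytope $K\subseteq X$ with support function $h_K$. Let $K^\nu$ be its open $\nu$-neighborhood, where $0<\nu\le D$. For $y\in K^\nu$ define
$$U_y(\omega)=h_K(\omega)+\nu\|\omega\|-\langle\omega,y\rangle,\qquad B_K(y)=\log\frac{\int e^{-U_y(\omega)}d\omega}{\int e^{-\nu\|\omega\|}d\omega}.$$
Up to an additive constant, $B_K$ is the universal barrier of $K^\nu$ (Nesterov and Nemirovskii, 1994). It is smooth and convex, and tends to infinity at the boundary. Its Jensen gap is
$$J_K(r,z)=\tfrac12B_K(r)+\tfrac12B_K(z)-B_K\big(\tfrac{r+z}2\big)\ge0 .$$

Fix $N\ge1$ and weights $a_1,\dots,a_N>0$, and let $\bar a=\max_ka_k$. Put $A_0=D/G$ and $A_k=A_{k-1}+a_k$. Let $A(s)$ interpolate these values linearly on $[0,N]$, and let $\gamma=\dot A/A$. The remaining parameters are
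$$\kappa=\tfrac1{200},\qquad\nu=\frac{DA_0}{NA_N},\qquad\Lambda=\log\frac{3D}\nu,\qquad\mu=\frac{D^2}{n\Lambda},$$
$$m=\Big\lceil\frac N{n\Lambda}\Big\rceil,\qquad b=\max\Big\{1,\Big\lceil\frac{100\,\bar a^2\sigma^2N}{\kappa D^2}\Big\rceil\Big\}.\tag{3.1}$$
A *batch* is the average of $b$ SFO answers at one point.

The method moves two points $y(s)$ and $u(s)$. For $s\in(k-1,k)$ they follow
$$\dot y=\gamma(u-y),\qquad\dot u=p_k-u-\mu\gamma c,\qquad c=\nabla B_K(2y-r),\tag{3.2}$$
where $r$ is a reference point and $p_k=w_{k-1}-a_kg_{k-1}$. At an integer time $k\ge1$, the *sampling step* sets
$$x_k=\int_{k-1}^ku\,ds,\qquad z_k=\operatorname*{argmin}_{z\in K}\|z-y(k)\|,$$
$$g_k=\text{a batch at }z_k,\qquad w_k=x_k-a_k(g_k-g_{k-1}).\tag{3.3}$$

---
**Algorithm 1** Lazy barrier sliding

Set $s=0$, $K=\{x_0\}$ and $y=u=w_0=z_0=x_0$. Draw a batch $g_0$ at $x_0$.

**while** $s<N$, run the following *block*:

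1. Set $s_0=s$, $r=y$ and $\bar u=u$. The *deadline* is $\min\{s_0+m,N\}$ if $s_0$ is an integer, and $\lceil s_0\rceil$ otherwise.
2. Follow (3.2) up to the first time $s_1$ at which the deadline is reached or
$$\Theta:=J_K(r,2y-r)+\|u-\bar u\|^2/(4\mu)$$
equals $\kappa$. On the way, perform (3.3) at every $k\in I:=\mathbb Z\cap(s_0,s_1)$.
3. Let $\tau=\int_{s_0}^{s_1}\gamma\,ds$ and $C=\int_{s_0}^{s_1}\gamma c\,ds$. Call $\mathrm{Boost}(-C,v_0,11n\tau)$, where $v_0$ maximizes $\langle C,\cdot\rangle$ over $K$ (see Procedure 1).
4. If a point $v$ is returned, *reject* the block. Discard everything computed in Step 2, return to time $s_0$, and set $K\leftarrow\operatorname{conv}(K\cup\{v\})$.
5. Otherwise *accept* the block and set $s=s_1$. Draw a second batch $g_k'$ at $z_k$ for each $k\in I$, and set
$$\zeta=\sum_{k\in I}a_k(g_k-g_k'),\qquad u\leftarrow\tfrac12(u+\bar u+\zeta).$$
If $s_1$ is an integer, perform (3.3) at that time.

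**Output:** $z_N$.

---

Three features of the method deserve comment. Firstly, $z_k$ and $v_0$ lie in $K$, so all queries are feasible. Querying at averaged points, with the previous gradient as a prediction, follows Cutkosky (2019) and Joulani et al. (2020). The coupling of $u$ to $p_k$ is a continuous-time form of the accelerated gradient sliding of Lan and Ouyang (2016).

Secondly, the barrier pushes the iterates back toward the cache. This is harmless if the cache is nearly optimal in the direction $C$ of the total push, and Step 3 tests exactly that. One test covers up to $m$ gradient steps.

Thirdly, acceptance depends on the noise drawn during the block, so the accepted batches are biased. The correction $\zeta$ replaces their leading contribution by that of batches drawn after the decision.

### 3.2 The boosting procedure and the barrier

The factor $\alpha^2$ in CALSGD comes from taking a conditional gradient step after every weak answer. It is cheaper to keep the direction and improve the answer repeatedly. Braun et al. (2016) similarly build weak separation from repeated augmentation.

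---
**Procedure 1** $\mathrm{Boost}(c,x,\Phi)$

Set $v=x$. While $\langle c,x-v\rangle\le\Phi$, call $\mathrm{LOsep}_X(c,v,\Phi)$; stop with "negative" if the call is negative, and otherwise replace $v$ by the answer. Return $v$.

---

**Lemma 7** *Procedure 1 makes at most $\lceil\alpha\rceil$ calls. It returns $v\in X$ with $\langle c,x-v\rangle>\Phi$, or certifies that $\langle c,x-z\rangle\le2\Phi$ for all $z\in X$.*

**Proof** Each positive call increases $\langle c,x-v\rangle$ by more than $\Phi/\alpha$. At a negative call, $\langle c,x-z\rangle=\langle c,x-v\rangle+\langle c,v-z\rangle\le2\Phi$. ∎

Thus Procedure 1 is an oracle of accuracy $2$. Running CALSGD on top of it already lowers the leading term $O(\alpha^2Q)$ of Lan et al. (2017, Theorem 3 and Corollary 4) to $O(\alpha Q)$, with $\tilde O(\sqrt Q)$ exact calls. By Corollary 6 this is optimal for $n\ge Q$.

We turn to the barrier. Let $q_y$ be the log-concave probability density proportional to $e^{-U_y}$. Its mean is $\nabla B_K(y)$. The function $U_y$ is nonnegative and positively homogeneous, so $\int e^{-tU_y}=t^{-n}\int e^{-U_y}$. Differentiating at $t=1$ gives the first relation below, and $U_y(\omega)\le3D\|\omega\|$ gives the second:
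$$\mathbb E_{q_y}[U_y]=n,\qquad B_K(y)\ge-n\Lambda .\tag{3.4}$$
We also use Grünbaum's inequality: under a log-concave density, every closed halfspace that contains the mean has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).

**Lemma 8** *Let $r,z\in K^\nu$ satisfy $J_K(r,z)\le\kappa$, and let $c=\nabla B_K(z)$.*

a) *We have $h_K(c)-\langle c,\frac{r+z}2\rangle\le6n$.*

b) *If $\|p-v\|\le\nu$ and $\langle c,p-r\rangle\ge11n$, then $K'=\operatorname{conv}(K\cup\{v\})$ satisfies $B_{K'}(r)\le B_K(r)-\frac1{10}$.*

**Proof** We have $\int\sqrt{q_rq_z}=e^{-J_K(r,z)}$. The total variation distance between $q_r$ and $q_z$ is therefore at most $\sqrt{1-e^{-2\kappa}}\le0.1$.

Let $p$ be any point with $\langle c,p-r\rangle\ge11n$. The halfspace $\{\omega:\langle\omega,p-r\rangle\ge11n\}$ has $q_z$-probability at least $1/e$, and hence $q_r$-probability at least $1/e-0.1$. By (3.4) and Markov's inequality, $q_r\{U_r>10n\}\le0.1$. Consequently
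$$q_r\{\omega:\langle\omega,p\rangle\ge h_K(\omega)+\nu\|\omega\|+1\}\ge1/e-0.2>\tfrac16 .\tag{3.5}$$

For $p\in K$ the set in (3.5) is empty, so $h_K(c)-\langle c,r\rangle\le11n$. Jensen's inequality gives $h_K(c)-\langle c,z\rangle\le U_z(c)\le n$. Averaging the two bounds proves a).

In b) we have $h_{K'}(\omega)+\nu\|\omega\|\ge\langle\omega,p\rangle$. Passing from $K$ to $K'$ thus raises $U_r$ by at least $1$ on the set in (3.5), and lowers it nowhere. Hence $e^{B_{K'}(r)-B_K(r)}\le1-\frac16(1-\frac1e)<e^{-1/10}$. ∎

### 3.3 The convergence properties of Algorithm 1

Step 2 is well defined. The set $\{z\in K^\nu:J_K(r,z)\le\kappa\}$ is compact, because $B_K(\frac{r+z}2)$ is bounded for $z\in K^\nu$ while $B_K(z)$ diverges at the boundary. So the solution of (3.2) exists as long as $\Theta\le\kappa$. Since $\Theta=0$ at time $s_0$, we have $s_1>s_0$.

Between blocks we use the potential
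$$\Psi=\mu B_K(y)+\|u-x^*\|^2 .$$
Initially $\Psi\le D^2$, and by (3.4) always $\Psi\ge-D^2$.

**Lemma 9** *A rejected block lowers $\Psi$ by at least $\mu/10$. An accepted block changes $\Psi$ by at most*
$$28\mu n\tau-\mu\Theta(s_1)-\int_{s_0}^{s_1}\langle u-p_{\lceil s\rceil},u-x^*\rangle ds+\langle\zeta,\hat u-x^*\rangle+\tfrac14\|\zeta\|^2,\tag{3.6}$$
*where $\Theta(s_1)$ and $\hat u=\frac12(u(s_1)+\bar u)$ are evaluated before the update in Step 5.*

**Proof** Lemma 8 applies with $z=2y-r$ at every time in the block.

If the block is rejected, then $\langle C,v\rangle>h_K(C)+11n\tau$. The point $p=v+\nu C/\|C\|$ satisfies
$$\langle C,p-r\rangle>U_r(C)+11n\tau\ge11n\tau .$$
So $\langle c,p-r\rangle\ge11n$ at some time in the block, and Lemma 8 b) gives the claim.

If the block is accepted, Lemma 7 gives $\langle C,x^*\rangle\le h_K(C)+22n\tau$. By sublinearity of $h_K$ and Lemma 8 a),
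$$\int_{s_0}^{s_1}\gamma\langle c,x^*-y\rangle ds\le22n\tau+\int_{s_0}^{s_1}\gamma\,[h_K(c)-\langle c,y\rangle]ds\le28n\tau .\tag{3.7}$$
Along the block consider
$$H=\tfrac\mu2B_K(r)+\tfrac\mu2B_K(2y-r)+\tfrac12\|u-x^*\|^2+\tfrac12\|\bar u-x^*\|^2 .$$
At time $s_0$ it equals $\Psi$. By (3.2),
$$\dot H=\mu\gamma\langle c,x^*-y\rangle-\langle u-p_{\lceil s\rceil},u-x^*\rangle .$$
By the parallelogram law,
$$H(s_1)=\mu B_K(y)+\|\hat u-x^*\|^2+\mu\Theta(s_1).$$
The new value of $u$ is $\hat u+\zeta/2$. Integrating $\dot H$ and using (3.7) therefore gives (3.6). ∎

Call a block an *event* if it is rejected, or if it is accepted with $\Theta(s_1)=\kappa$. Each event contributes at most $-\mu\kappa$ in Lemma 9.

**Theorem 10** *For points $z_k\in X$ write $\nabla_k=f'(z_k)$ and $\beta_k=f(z_{k-1})-f(z_k)-\langle\nabla_k,z_{k-1}-z_k\rangle\ge0$. Suppose that for all such sequences and all $j\le N$,*
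$$\sum_{k=1}^j\big[a_k^2\|\nabla_k-\nabla_{k-1}\|^2-A_{k-1}\beta_k\big]\le D^2 .\tag{3.8}$$
*Then Algorithm 1 terminates almost surely, and the following hold.*

a) $\mathbb E[f(z_N)]-f^*\le37D^2/A_N$.

b) *The expected number of blocks is $O(n\Lambda)$, so the expected number of weak separation calls is $O(\alpha n\Lambda)$.*

c) *The expected number of SFO calls is $O(N+\bar a^2\sigma^2N^2/D^2)$.*

**Proof** Consider blocks that start inside a fixed interval $(k-1,k)$. For them $\zeta=0$, and $-\langle u-p_k,u-x^*\rangle\le\frac14\|p_k-x^*\|^2$. Since $\Psi$ is bounded below, Lemma 9 allows only finitely many events before time $k$ is reached.

Fix $t\ge1$. Halt the run just before the $(t+1)$-th block that starts at an integer time, or at termination if that comes first. The time is then an integer $j$. Let $M$ be the number of events, and let $S\le t$ be the number of blocks that started at an integer time.

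A block that is not an event is accepted and reaches its deadline. At most $\lceil N/m\rceil\le2n\Lambda$ such blocks start at an integer. Each of the others starts where an accepted event ended. Hence
$$S\le M+2n\Lambda,\qquad\#\{\text{blocks}\}\le2M+2n\Lambda .\tag{3.9}$$

*A pathwise inequality.* All quantities in this step refer to the accepted trajectory. Put $e_k=f(z_k)-f^*$ and $\xi_k=g_k-\nabla_k$. By (3.2), $A_ky(k)=A_{k-1}y(k-1)+a_kx_k$. Convexity and $\|z_k-y(k)\|\le\nu$ give
$$\begin{aligned}A_ke_k-A_{k-1}e_{k-1}&\le\langle\nabla_k,A_kz_k-A_{k-1}z_{k-1}-a_kx^*\rangle-A_{k-1}\beta_k\\&\le a_k\langle g_k,x_k-x^*\rangle+a_k\langle\xi_k,x^*-x_k\rangle+2A_NG\nu-A_{k-1}\beta_k .\end{aligned}$$

Let $R_k=\langle x_k-p_k,x_k-x^*\rangle$. From (3.3), $a_kg_k=(x_k-p_k)+(w_{k-1}-w_k)$. Therefore
$$a_k\langle g_k,x_k-x^*\rangle\le R_k+\tfrac12\|w_{k-1}-x^*\|^2-\tfrac12\|w_k-x^*\|^2+\tfrac12\|w_k-x_k\|^2,$$
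where
$$\tfrac12\|w_k-x_k\|^2\le a_k^2\|\nabla_k-\nabla_{k-1}\|^2+2\bar a^2\big(\|\xi_k\|^2+\|\xi_{k-1}\|^2\big).$$
Sum over $k$, and use (3.8), $A_0e_0\le D^2$ and $NA_NG\nu=D^2$. This yields
$$A_je_j\le5D^2+\sum_{k=1}^jR_k+\sum_{k=1}^ja_k\langle\xi_k,x^*-x_k\rangle+4\bar a^2\sum_{k=0}^j\|\xi_k\|^2 .$$

By Jensen's inequality, $R_k\le\int_{k-1}^k\langle u-p_k,u-x^*\rangle ds$. The values $\tau$ of the accepted blocks sum to $\log(A_j/A_0)\le\Lambda$, and $\mu n\Lambda=D^2$. Summing Lemma 9 over all blocks and substituting, we obtain
$$\begin{aligned}A_je_j+\mu\kappa M\le35D^2&+\sum_{k=1}^ja_k\langle\xi_k,x^*-x_k\rangle+4\bar a^2\sum_{k=0}^j\|\xi_k\|^2\\&+\sum_{\text{accepted}}\big[\langle\zeta,\hat u-x^*\rangle+\tfrac14\|\zeta\|^2\big].\end{aligned}\tag{3.10}$$

*Batches that cannot be discarded.* These are $g_0$ and the batches drawn by the sampling step in Step 5. The point $x_k$ is determined before $g_k$ is drawn. It is bounded by a deterministic constant, since $y(k)$ and $y(k-1)$ are. So the linear terms of these batches in (3.10) have mean zero. Their quadratic terms have total mean at most $4\bar a^2\sigma^2(N+1)/b\le D^2$.

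*Batches drawn in Step 2.* These occur only in blocks that start at an integer time. Condition on the history before such a block. Let
$$\Xi=\sum_{k\in I}a_k\xi_k,\qquad\Xi'=\sum_{k\in I}a_k(g_k'-\nabla_k),$$
so that $\zeta=\Xi-\Xi'$. If the block is rejected, it contributes nothing to the right side of (3.10). If it is accepted, it contributes
$$\sum_{k\in I}a_k\langle\xi_k,\bar u-x_k\rangle+\langle\Xi,\hat u-\bar u\rangle-\langle\Xi',\hat u-x^*\rangle+\tfrac14\|\Xi-\Xi'\|^2+4\bar a^2\sum_{k\in I}\|\xi_k\|^2 .\tag{3.11}$$
Note that $x^*$ now appears only together with $\Xi'$.

Put $\varrho=2\sqrt{\mu\kappa}$ and $V=(m-1)\bar a^2\sigma^2/b$. By (3.1), $V\le\mu\kappa/100$. The stopping rule gives $\|u-\bar u\|\le\varrho$ throughout the block. Hence $\|\hat u-\bar u\|\le\varrho/2$, and $\|x_k-\bar u\|\le\varrho$ for $k\in I$.

The vector $\Xi'$ is drawn after acceptance. It has conditional mean zero and conditional second moment at most $V$. After averaging over it, the contribution of the block, whether accepted or not, is at most
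$$\Big|\sum_{k\in I}a_k\langle\xi_k,\bar u-x_k\rangle\Big|+\tfrac\varrho2\|\Xi\|+\tfrac14\|\Xi\|^2+\tfrac V4+4\bar a^2\sum_{k\in I}\|\xi_k\|^2 .$$
This bound no longer involves the decision to accept.

Both $x_k$ and whether $k\in I$ are determined before $g_k$ is drawn. So the first sum and $\Xi$ are martingale sums with at most $m-1$ terms, and their second moments are at most $\varrho^2V$ and $V$. The expected contribution of the block is therefore at most
$$\tfrac32\varrho\sqrt V+\tfrac92V\le\tfrac12\mu\kappa .$$

*Conclusion.* Since $S\le t$, we may take expectations in (3.10):
$$\mathbb E[A_je_j+\mu\kappa M]\le36D^2+\tfrac12\mu\kappa\,\mathbb E[S].$$
With (3.9), this gives
$$\mathbb E\big[A_je_j+\tfrac12\mu\kappa M\big]\le37D^2 .$$
Thus $\mathbb E[M]\le74n\Lambda/\kappa$ and $\mathbb E[S]=O(n\Lambda)$, uniformly in $t$. Letting $t\to\infty$ proves almost sure termination. Fatou's lemma then gives a), and (3.9) gives b).

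At most $N+1+2(m-1)S$ batches are drawn, counting discarded ones. The expectation of this number is $O(N)$ because $m-1\le N/(n\Lambda)$. Multiplying by $b$ gives c). ∎

We now choose the weights for smooth problems.

**Corollary 11** *Let $f$ be $L$-smooth and $Q\ge1$. With $a_k=k/(8L)$ and $N=\lceil25\sqrt Q\rceil$, Algorithm 1 finds a stochastic $\epsilon$-solution. The expected numbers of SFO calls and weak separation calls are, respectively,*
$$O\Big(\sqrt{\frac{LD^2}\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(\alpha n\log\Big(2+\frac{LD^2+GD}\epsilon\Big)\Big).$$

**Proof** For $k\ge2$ we have $A_{k-1}/(2L)\ge k(k-1)/(32L^2)\ge a_k^2$. By (1.4), the corresponding terms of (3.8) are nonpositive. Condition (1.4) also makes $f'$ $L$-Lipschitz, so the first term is at most $a_1^2L^2D^2\le D^2$.

Theorem 10 now applies with $A_N\ge N^2/(16L)$, $\bar a=N/(8L)$ and $A_N/A_0=O(1+GD/\epsilon)$. ∎

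Each call of Procedure 1 could be replaced by one exact call. The expected cost $O(n\Lambda)$ is therefore attained however the tests are divided between weak and exact calls. Algorithm 1 is deterministic in the sense of Section 1.1, so Corollary 6 shows that this cost is optimal when $n\le Q^{1-\Omega(1)}$ and $LD\le G\le LD\,Q^{O(1)}$.

## 4. Generalizations to other optimization problems

### 4.1 General non-smooth stochastic optimization

Without smoothness, CALSGD uses $O(1/\epsilon^2)$ samples and $O(\alpha^2/\epsilon^4)$ weak separation calls (Lan et al., 2017, Corollary 15). Thekumparampil et al. (2020) need only $O(1/\epsilon^2)$ LO calls, but evaluate subgradients outside $X$. Theorem 10 covers this case with feasible queries.

**Corollary 12** *Let $f$ be convex and $\epsilon\le GD$.*

a) *With $N=\lceil(74GD/\epsilon)^2\rceil$ and $a_k=D/(2G\sqrt N)$, Algorithm 1 finds a stochastic $\epsilon$-solution. The expected numbers of SFO calls and weak separation calls are, respectively,*
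$$O\Big(\frac{(G^2+\sigma^2)D^2}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(\alpha n\log\frac{2GD}\epsilon\Big).$$

b) *If $\min\{n,(GD/\epsilon)^2\}\ge35$, every deterministic method that finds stochastic $\epsilon$-solutions has worst-case cost*
$$W=\Omega\Big(n\log\Big(1+\frac{G^2D^2}{n\epsilon^2}\Big)\Big).$$

**Proof** Condition (3.8) holds because $\beta_k\ge0$ and $\|\nabla_k-\nabla_{k-1}\|\le2G$. Moreover $37D^2/A_N\le74GD/\sqrt N\le\epsilon$ and $A_N/A_0=1+\sqrt N/2$. Theorem 10 gives a).

For $f=G\|\cdot-x^*\|$, a method as in b) is $\delta$-accurate with $\delta=\epsilon/(GD)$. Theorems 3 and 5 combine as in Corollary 6. ∎

The two bounds on weak separation agree up to a constant whenever $n\le(GD/\epsilon)^{2-\Omega(1)}$. For $\alpha=1$, part a) reduces the number of LO calls in arXiv:2612.41315 from quadratic to linear in $n$, and allows stochastic subgradients. The number of subgradients is dimension-free here, whereas it is logarithmic in $1/\epsilon$ there.

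### 4.2 Saddle point problems

Consider the bilinear saddle point problems of Lan et al. (2017, Section 4.3). The smoothing of Nesterov (2005) approximates such an objective within $\epsilon/2$ by a convex function on $\mathbb R^n$ whose gradient is $O(1/\epsilon)$-Lipschitz and bounded independently of $\epsilon$. Apply Corollary 11 to this function with $\sigma=0$. The number of operator evaluations remains $O(1/\epsilon)$, while the number of weak separation calls becomes $O(\alpha n\log(1/\epsilon))$ in place of $O(\alpha^2/\epsilon^2)$.
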